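# Lower bounds for correlation detection in multi-graphs of constant degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much additional layers can help in *correlation detection*. One tests $m$ independent Erdős–Rényi graphs against $m$ relabeled subsamples of a parent $\mathcal G(n,\lambda/n)$, each keeping an edge with probability $s$. The parameters $\lambda,s,m$ are fixed, and $\alpha_0\approx0.338$ is Otter's constant. For $\lambda\le10^{-4}$ and every $m\ge2$, we prove that the error can tend to zero if and only if $s^2>\alpha_0$. For $s<\alpha_0$, some fixed number of layers achieves this when $\lambda s>1$, and none does when $\lambda s<1$. In both impossibility regions we determine the logarithm of the optimal error, up to factors independent of $m$.

## 1 Introduction

Several noisy copies of a network carry more evidence of a common origin than two copies do. Ochoa [12] proved a sufficient condition for detecting this evidence. When $s=o(1/m)$, the required signal decreases like $1/m$. This paper studies the limits of that gain when the average degree and the sampling probability are constant.

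**Models.** Fix $\lambda>0$, $s\in(0,1)$ and $m\ge2$. Put $p=\lambda/n$ and $d=\lambda s$.

$H_0$ (*independence*): the layers $G_1,\dots,G_m$ are independent samples of $\mathcal G(n,ps)$.

$H_1$ (*correlated*): each layer independently retains each edge of a parent $G_0\sim\mathcal G(n,p)$ with probability $s$. The layers are then relabeled by independent uniform permutations.

**Problem statement.** Write $P$ and $Q$ for the laws of the layers under $H_0$ and $H_1$. The smallest sum of the two error probabilities of a test is
$$\mathrm{err}_n=1-\mathrm{TV}(P,Q).$$
*Strong detection* means that $\mathrm{err}_n\to0$. We look for parameters at which it fails for every $m$, and for the dependence of the error on $m$ at those parameters.

### 1.1 Background and related work

Let $\varrho(\lambda)$ be the limiting densest-subgraph ratio of $\mathcal G(n,\lambda/n)$, and let $q_m(s)=\mathbb P[\mathrm{Bin}(m,s)\ge2]$. Ochoa [12] extended the two-layer test of Ding and Du [3]. In our setting, that result gives strong detection when
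$$\lambda q_m(s)>\varrho^{-1}(m-1).\tag{1}$$
No converse is proved there.

For $m=2$, Feng [7] located the strong detection threshold at $s^2=\min\{1/\lambda,\alpha_0\}$. The second branch is attained efficiently by the signed tree counts of Mao, Wu, Xu and Yu [11]. The constant $\alpha_0$ also governs correlation testing between two Galton–Watson trees [8, 10].

For $m\ge3$, Vassaux and Massoulié [14] proved a converse for partial alignment. This does not rule out detection. Ameen and Hajek [1] proved detection converses by revealing the alignment of all layers but one, and their bound for $p=n^{-1+o(1)}$ requires $s\to0$. Even and Ganassali [6] ask whether Otter's constant still governs efficient alignment when $m\ge3$. We know of no earlier sharp detection threshold for $m\ge3$ with $\lambda$ and $s$ fixed.

Besides classical facts about $\mathcal G(n,p)$ from [5], we use two published results.

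**Proposition 1.1** ([13]). *The number $t_k$ of unlabeled trees with $k$ edges satisfies $t_k\sim c\,k^{-5/2}\alpha_0^{-k}$, where $c>0$ and $\alpha_0=0.3383\ldots$*

**Proposition 1.2** (from the likelihood formula of [9]). *Consider two laws of a point process on a bounded interval, with finitely many marks and a finite expected number of points. Let $\beta_t(x)$ and $\beta'_t(x)$ be their intensities in the natural filtration, and suppose $\beta=0$ whenever $\beta'=0$. The Kullback–Leibler divergence of the first law from the second is*
$$\mathbb E\int\sum_x\psi\big(\beta_t(x),\beta_t'(x)\big)\,dt,\qquad \psi(u,v)=u\log\frac uv-u+v,$$
*with the expectation taken under the first law.*

The function $\psi$ is convex in $u$ and satisfies $\psi(u,v)\le(u-v)^2/v$.

### 1.2 Our contribution

Let $\mathbb T$ be the set of unlabeled trees with at least one edge. Write $v(\cdot)$ and $e(\cdot)$ for numbers of vertices and edges, and define
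$$\Phi_m=m+\sum_{T\in\mathbb T}\min\{1,\,m^2s^{2e(T)}\}.$$

**Theorem 1.3.** *Suppose that either*

*(a) $\lambda\le10^{-4}$ and $s^2\le\alpha_0$, or*

*(b) $\lambda s<1$ and $s<\alpha_0$.*

*Then there are $c,C>0$, depending only on $\lambda$ and $s$, such that for every $m\ge2$,*
$$e^{-C\Phi_m}\le\liminf_{n\to\infty}\mathrm{err}_n\le\limsup_{n\to\infty}\mathrm{err}_n\le e^{-c\Phi_m}.$$

In both cases $\Phi_m$ is finite. Splitting its sum at $ms^{e(T)}=1$ and applying Proposition 1.1 gives
$$\Phi_m\asymp\begin{cases}m,&s\le\alpha_0,\\ m^{\log\alpha_0/\log s}\,(\log m)^{-5/2},&\alpha_0<s<\sqrt{\alpha_0},\\ m^2(\log m)^{-3/2},&s=\sqrt{\alpha_0}.\end{cases}\tag{2}$$
Each case of the theorem reaches a sharp boundary.

**Corollary 1.4.**

1. *If $\lambda\le10^{-4}$, then for every $m\ge2$ strong detection is possible if and only if $s^2>\alpha_0$.*
2. *If $s<\alpha_0$, then strong detection is possible for all large $m$ when $\lambda s>1$, and for no $m$ when $\lambda s<1$.*

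Case (b) follows by revealing the parent. That method produces exponents linear in $m$, so by (2) it cannot handle $s>\alpha_0$. For case (a) we reveal the components of all layers in decreasing order of size. A component is then predicted only from components at least as large as itself. One such predictor contributes the two-layer series $\sum_Ts^{2e(T)}$. Two predictors occur together so rarely that we can afford to reveal the parent around them. We have not optimized the constant $10^{-4}$.

## 2 Limits of Correlation Detection

Constants $c,C$ depend only on $\lambda$ and $s$, and $n$ is large in terms of all fixed parameters. Under both hypotheses the labels are uniform given the isomorphism classes $[G_1],\dots,[G_m]$. We may therefore take these classes as the observation.

We use two families of statistics of $G\sim\mathcal G(w,q)$. The first consists of the numbers $N_x$ of components isomorphic to $x$. The second consists of the signed counts
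$$F_H=M_H^{-1/2}\sum_{S\cong H}\phi_S,\qquad \phi_S=\prod_{e\in S}\frac{G_e-q}{\sqrt{q(1-q)}}.$$
Here $H$ is a nonempty graph without isolated vertices, and $M_H$ is its number of copies in $K_w$. The $F_H$ form an orthonormal basis of the centered functions of $[G]$. We call $x\in\mathbb T$ *small* if $v(x)\le\log^2w$.

**Lemma 2.1.** *Let $b=wq$ be bounded by a constant less than $1$. The following hold with constants depending only on that bound.*

1. *For $v\ge2$ and $j\in\{0,1,2\}$, the expected number of components with $v$ vertices and cycle rank at least $j$ is at most $Cb\,w^{1-j}e^{-cv}$.*
2. *Uniformly over small trees $x,y$, as $w\to\infty$,*
$$\mathrm{Cov}(N_x,N_y)=\mathbf 1_{x=y}\mathbb EN_x-(1-b+o(1))\frac{v(x)v(y)}w\,\mathbb EN_x\,\mathbb EN_y.\tag{3}$$
*Moreover, every centered $f$ satisfies*
$$\sum_{x\text{ small}}\frac{\langle N_x,f\rangle^2}{\mathbb EN_x}\le C\|f\|^2.\tag{4}$$
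3. *If $x\in\mathbb T$, and $H$ has $h$ edges, $\kappa$ components and cycle rank $r$, then*
$$|\langle N_x,F_H\rangle|\le\mathbb EN_x\,\big(8v(x)^2\big)^h\,b^{-h/2}\,w^{-(\kappa+r)/2}.\tag{5}$$

The proof is in Appendix A.

Suppose $G$ retains each edge of $G_0\sim\mathcal G(w,p')$ with probability $s'$, and put $\rho=s'(1-p')/(1-p's')\le s'$. Conditioning a normalized edge variable of $G$ on $G_0$ gives $\sqrt\rho$ times the corresponding variable of $G_0$. Hence functions $f,g$ of $[G]$ satisfy
$$\mathrm{Cov}\big(\mathbb E[f\mid G_0],\mathbb E[g\mid G_0]\big)=\sum_H\rho^{e(H)}\langle f,F_H\rangle\langle g,F_H\rangle.\tag{6}$$

We begin with the upper bound on the error.

**Lemma 2.2.** *For all $\lambda,s,m$ we have $\limsup\mathrm{err}_n\le e^{-c\Phi_m}$. In particular, $\mathrm{err}_n\to0$ if $s^2>\alpha_0$.*

*Proof.* Align the layers and expand a mixed moment of the variables $F_T(G_i)$, $T\in\mathbb T$. Each variable is $\Theta(n^{-1/2})$ times a sum of products of centered edge indicators. A tuple of copies has mean zero unless every edge of its union lies in at least two copies. Each edge of the union contributes a factor $O(1/n)$.

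A connected union of $j$ copies, with $v$ vertices and $e$ edges, therefore contributes $O(n^{v-e-j/2})$. Since $v-e\le1$ and $j\ge2$, only vertex-disjoint pairs of identical copies survive in the limit. By Wick's formula, the vectors $(F_T(G_i))_{i\le m}$ converge jointly to independent centered Gaussians. Their covariance is $I$ under $P$, and $(1-s^{e(T)})I+s^{e(T)}\mathbf 1\mathbf 1^\top$ under $Q$.

Fix finitely many trees. Total variation is lower semicontinuous under weak convergence, and $1-\mathrm{TV}$ is at most the Hellinger affinity. Thus
$$\limsup\mathrm{err}_n\le\prod_z\Big(\frac{2\sqrt z}{1+z}\Big)^{1/2}\le\exp\Big(-c\sum_z\min\{1,(z-1)^2\}\Big),$$
where $z$ runs over the covariance eigenvalues under $Q$. Each $T$ supplies the eigenvalue $1+(m-1)s^{e(T)}$. The single edge also supplies $1-s$ with multiplicity $m-1$. Let the set of trees increase to $\mathbb T$. If $s^2>\alpha_0$, then $\Phi_m=\infty$ by Proposition 1.1. □

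**Case (a): revealing components by size.**

We first replace the parent by a Poisson collection of trees. We then show that large components are nearly independent of everything else, which leaves a finite Gaussian problem.

For each unlabeled tree $\Gamma$, including the single vertex, put
$$\nu(\Gamma)=\frac{\lambda^{e(\Gamma)}e^{-\lambda v(\Gamma)}}{\mathrm{aut}(\Gamma)},\qquad \mu(\Gamma)=\frac{d^{e(\Gamma)}e^{-dv(\Gamma)}}{\mathrm{aut}(\Gamma)}.$$
Then $v(\Gamma)\nu(\Gamma)$ is the law of a Galton–Watson tree with $\mathrm{Poi}(\lambda)$ offspring, after its root is forgotten.

A *cluster* is a tree $\Gamma$ together with $m$ independent $s$-subsamples of it. A *piece* is a component of a subsample with at least one edge. Its *type* is $a=(i,x)$, where $i$ is its layer and $x\in\mathbb T$ its shape. We write $e(a)=e(x)$ and $\mu(a)=\mu(x)$. Each piece also receives an independent uniform *time* in $(0,1)$. Let $X_a$ count the pieces of type $a$, and let $\nu[\cdot]$ denote integration over clusters.

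Rooting at a vertex of a piece and using Poisson thinning shows that $\nu[X_a]=\mu(a)$. It also describes the law $\mathbb P_a$ of a cluster with a distinguished piece of type $a=(i,x)$. Each vertex of $x$ is joined to the roots of $\mathrm{Poi}(\lambda(1-s))$ independent Galton–Watson trees with $\mathrm{Poi}(\lambda)$ offspring. The layers other than $i$ are independent subsamples of the resulting tree $\Gamma$. Under $\mathbb P_a$ we write $Y=e(\Gamma)-e(a)$.

Put $n'=n-\lambda$ and take a Poisson process of clusters with intensity $n'\nu$. Let $\widetilde Q$ be the law of the total piece counts $(N_a)$. Let $R$ be the law under which the $N_a$ are independent $\mathrm{Poi}(n'\mu(a))$ variables. We identify a tuple of forests on $n$ vertices with its counts, and set
$$V_i=n^{-1/2}\sum_{x\in\mathbb T}v(x)\big(N_{i,x}-n'\mu(x)\big).$$

**Lemma 2.3.** *Let $Q^\circ$ be the law of the observation under $H_1$, given that $G_0$ is a forest. Then $Q^\circ\le CQ$ and $Q^\circ\le C\widetilde Q$. For each fixed $B$, we have $P\ge e^{-C(1+B)m}R$ on the set $\{\sum_iV_i^2\le Bm\}$.*

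This is proved in Appendix A. We next study the normalized covariance under $\widetilde Q$,
$$\Sigma_{aa'}=\frac{\nu[X_aX_{a'}]}{\sqrt{\mu(a)\mu(a')}}.$$
Let $\Sigma_K$ be its restriction to types with at most $K$ edges.

**Lemma 2.4.** *In case (a), $\Sigma-I$ is Hilbert–Schmidt, and $\Sigma\succeq\sigma I$ for some $\sigma=\sigma(\lambda,s)>0$. For every $K$,*
$$\mathrm{KL}\big(\mathcal N(0,\Sigma_K)\,\|\,\mathcal N(0,I)\big)\le C\Phi_m.$$

*Proof.* Let $\mathsf S$ be the block of $\Sigma$ within one layer and $\mathsf A$ the block between two layers. Neither depends on $m$. We identify them by computing $\lim n^{-1}\mathrm{Cov}_Q(N_a,N_{a'})$ in two ways.

First, sum over the components of $G_0$. The number of vertices in nontrivial components that are not small trees has bounded second moment. This follows from Lemma 2.1(1), applied again to the graph that remains after removing one component. Applying (3) to the parent now gives the limit
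$$\nu[X_aX_{a'}]-(1-\lambda)\,\nu[v(\Gamma)X_a]\,\nu[v(\Gamma)X_{a'}].$$
Put $u_x=\sqrt{1-\lambda}\,\nu[v(\Gamma)X_{1,x}]/\sqrt{\mu(x)}$. The description of $\mathbb P_a$ gives $u_x\le Cv(x)\sqrt{\mu(x)}$, so $u\in\ell^2$.

Second, compute in the layers. Within one layer, (3) yields
$$\mathsf S=I+uu^\top-\tilde u\tilde u^\top,\qquad \tilde u_x=v(x)\sqrt{(1-d)\mu(x)}.$$
Between two layers we use (6), where $\rho\to s$. For fixed $x,y$, the terms with $e(H)>h$ contribute $O(s^h)$ after division by $n$. Among the other terms only trees survive, by (5). Pass to a subsequence along which each $\langle N_x,F_T\rangle/\sqrt{\mathbb EN_x}$ has a limit $\mathsf C_{xT}$. By (4), $\mathsf C$ is a bounded operator. We obtain
$$\mathsf A=uu^\top+\mathsf C\,\mathrm{diag}\big(s^{e(T)}\big)\,\mathsf C^\top.\tag{7}$$
Since $\sum_Ts^{2e(T)}<\infty$, both $\mathsf A$ and $\Sigma-I$ are Hilbert–Schmidt.

The operator $\Sigma$ is unitarily equivalent to the direct sum of $\mathsf S+(m-1)\mathsf A$ and $m-1$ copies of $\mathsf S-\mathsf A$. The quadratic form of $\mathsf S-\mathsf A$ at $z$ is
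$$\nu\Big[\mathrm{Var}\Big(\sum_xz_xX_{1,x}/\sqrt{\mu(x)}\ \Big|\ \Gamma\Big)\Big].$$
If this vanishes, comparing the empty and full subsamples of $\Gamma=x$ gives $z_x=0$. So $\mathsf S-\mathsf A$ is positive and injective. As it differs from $I$ by a compact operator, it is at least $\sigma I$ for some $\sigma>0$. Since $\mathsf A\succeq0$, also $\Sigma\succeq\sigma I$.

The Gaussian divergence is therefore at most $C\sum_z\min\{|z|,z^2\}$, summed over the eigenvalues of $\Sigma_K-I$. Each copy of $\mathsf S-\mathsf A$ contributes at most $C$. By (7), the singular values of $\mathsf S+(m-1)\mathsf A-I$ are bounded by the sequence $Cms^{e(T)}$, apart from two that are $O(m)$. Restriction does not increase singular values. The divergence is thus at most
$$Cm+C\sum_kt_k\min\{ms^k,m^2s^{2k}\}.$$
The terms with $ms^k>1$ sum to $O(m)$ if $s\le\alpha_0$. If $s>\alpha_0$, their sum is comparable to its last term, which is at most $t_k/s$. In both cases the total is at most $C\Phi_m$. □

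We come to the main estimate. At *stage* $(k,t)$, with $k\ge1$ and $0\le t<1$, a piece is *revealed* if it has more than $k$ edges, or exactly $k$ edges and time less than $t$. Let $\mathcal G_{k,t}$ be generated by the types and times of the revealed pieces, together with their partition into clusters. For $e(a)=k$, let $U_a$ be the number of unrevealed pieces of type $a$, divided by $1-t$.

**Lemma 2.5.** *In case (a), for each $m$ there are numbers $\delta_a$, independent of $n$ and $t$, such that $\sum_a\delta_a<\infty$ and*
$$\mathrm{Var}\big(\mathbb E[U_a\mid\mathcal G_{e(a),t}]\big)\le n'\mu(a)\,\delta_a.$$

*Proof.* Fix $a=(i,x)$ with $e(a)=k$, and suppose first that $k$ is large in terms of $m$. Call a cluster *exposed* if it has at least two revealed pieces, or a revealed piece with more than $6k/5$ edges.

Give each cluster with a revealed piece a *record* $\xi$. For an exposed cluster, the record consists of $\Gamma$ and the positions, layers and times of its revealed pieces. Otherwise it consists only of the type and time of its one revealed piece. The records determine $\mathcal G_{k,t}$, so conditioning on them can only increase the variance in question.

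Let $g(\xi)$ be the conditional mean of a cluster's contribution to $U_a$. The records form a Poisson process, independent of the clusters without a record. The variance of the conditional mean given the records is therefore $n'\nu[g(\xi)^2]$, with the integral over clusters that have a record. We split this integral in two.

*One revealed piece, not exposed.* Let its type be $a'$, so that $k\le e(a')\le6k/5$. Put $\tau=t$ if $e(a')=k$, and $\tau=1$ otherwise.

Under $\mathbb P_{a'}$, Markov's inequality gives $Y\le k/5$ with probability at least $3/4$. On this event the same layer has no second piece with $k$ or more edges. Also $e(\Gamma)\le7k/5$. Since $7s/5<0.82$, each other layer retains $k$ or more edges with probability at most $e^{-ck}$. Hence the clusters whose only revealed piece has type $a'$ have mass at least $\tau\mu(a')/2$.

Counting ordered pairs of distinct pieces shows that the integral of $g$ over these clusters is at most $\tau(\Sigma-I)_{aa'}\sqrt{\mu(a)\mu(a')}$. The function $g$ is constant on them. Summing over $a'$, this part of $\nu[g^2]$ is at most
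$$2\mu(a)\sum_{a'}(\Sigma-I)_{aa'}^2.\tag{8}$$

*Exposed clusters.* Fix $\Gamma$ and a copy $x'$ of $x$ in it. Let $E_1$ be the event that $x'$ is an unrevealed piece of layer $i$. Let $E_2$ be the event that layer $i$ has no edge leaving $V(x')$ and misses at least one edge of $x'$.

On either event, no revealed piece of layer $i$ meets $V(x')$. The record is then determined by the other layers and by layer $i$ outside $V(x')$, so it has the same law given $E_1$ as given $E_2$. Consequently
$$\mathbb P[E_1\mid\xi]=\frac{(1-t)s^k}{1-s^k}\,\mathbb P[E_2\mid\xi],\qquad\text{and so}\qquad g(\xi)\le\binom{e(\Gamma)}k\frac{s^k}{1-s}.$$
In $\nu[g^2;\text{exposed}]$, replace one factor $g$ by the cluster's contribution to $U_a$, and bound the other as above. This gives
$$\nu[g^2;\text{exposed}]\le\frac{\mu(a)s^k}{1-s}\,\mathbb E_a\Big[\binom{k+Y}k\mathbf 1_{\mathcal B}\Big].\tag{9}$$
Here $\mathcal B$ is the event that the pieces other than the distinguished one include two with at least $k$ edges, or one with more than $6k/5$ edges.

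If $\mathcal B$ holds and $Y\le k/5$, then two layers other than $i$ each retain at least $k$ edges. Given $\Gamma$, this has probability at most $m^2\binom{k+Y}k^2s^{2k}$. Thus (9) is at most $\mu(a)/(1-s)$ times
$$s^k\,\mathbb E_a\Big[\binom{k+Y}k\mathbf 1_{Y>k/5}\Big]+m^2s^{3k}\,\mathbb E_a\Big[\binom{k+Y}k^3\Big].\tag{10}$$

The variable $Y$ is dominated by the number of edges in $k+1$ independent Galton–Watson trees with $\mathrm{Poi}(\lambda)$ offspring. For one such tree, the mean of $512^{\text{edges}}$ is the limit of the iteration $z\mapsto e^{\lambda(512z-1)}$ started at $1$. For $\lambda\le10^{-4}$ this map preserves $[1,1.06]$. Hence $\mathbb E_a512^Y\le1.06^{k+1}$.

Now use $\binom{k+Y}k\le(8/7)^k8^Y$, together with $\mathbf 1_{Y>k/5}\le64^{Y-k/5}$ and $s<0.582$. Since
$$0.582\cdot\tfrac87\cdot64^{-1/5}\cdot1.06<0.32,\qquad\big(0.582\cdot\tfrac87\big)^3\cdot1.06<0.32,$$
the quantity (10) is at most $Cm^2(0.32)^k$. We may therefore take
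$$\delta_a=2\sum_{a'}(\Sigma-I)_{aa'}^2+Cm^2(0.32)^{e(a)}.$$
This is summable by Lemma 2.4 and Proposition 1.1, because $0.32<\alpha_0$.

For the finitely many remaining types, expose every cluster that has a revealed piece. Then (9), without the indicator, gives a finite $\delta_a$. □

**Lemma 2.6.** *In case (a), if events $\mathcal D_n$ satisfy $\widetilde Q(\mathcal D_n)\ge\varepsilon>0$, then $\liminf R(\mathcal D_n)\ge e^{-C\Phi_m/\varepsilon}$.*

*Proof.* Let the subscript $>K$ denote restriction to types with more than $K$ edges. For $K'>K$, list the pieces with $K',K'-1,\dots,K+1$ edges, spending one unit of time on each size. At stage $(k,t)$, the intensity of a type $a$ with $k$ edges is the conditional mean of $U_a$ given the past. This past is contained in $\mathcal G_{k,t}$. Under $R$, with independent uniform times, the intensity is $n'\mu(a)=\mathbb EU_a$. Apply Proposition 1.2 and Lemma 2.5, and let $K'\to\infty$, to get
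$$\mathrm{KL}(\widetilde Q_{>K}\,\|\,R_{>K})\le\sum_{e(a)>K}\delta_a.\tag{11}$$

For $e(a)\le K$, put $Z_a=(N_a+\omega_a-n'\mu(a))/\sqrt{n'\mu(a)}$, where the $\omega_a$ are independent and uniform on $(-\frac12,\frac12)$. Let $\Delta=\mathbb E[Z\mid\mathcal G_{K,0}]$. Its covariance $\Xi_K$ does not depend on $n$. Since $\mathcal G_{K,0}\subseteq\mathcal G_{e(a),0}$,
$$(\Xi_K)_{aa}\le\min\Big\{\delta_a,\ \frac{\nu[X_a^2;\,e(\Gamma)>K]}{\mu(a)}\Big\}.$$
Dominated convergence gives $\mathrm{tr}\,\Xi_K\to0$ as $K\to\infty$.

Fix $K$ and condition on $\mathcal G_{K,0}$. The clusters with a revealed piece contribute independent vectors to $Z$, and the other clusters contribute an independent compound Poisson vector. By the law of large numbers, the conditional covariance tends to $\Sigma_K-\Xi_K$, and the sum of the conditional third absolute moments is $O(n^{-1/2})$, both in probability. So $Z-\Delta$ satisfies a conditional central limit theorem.

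This convergence holds in total variation. Indeed, the clusters whose only piece has type $a$ add to $N_a$ an independent Poisson variable with mean of order $n$. After adding $\omega_a$ and normalizing, this variable converges in total variation to a Gaussian, by Stirling's formula. Convolution with a nondegenerate Gaussian turns weak convergence of the remaining summand into convergence in total variation.

Once $\mathrm{tr}\,\Xi_K\le\sigma/2$, we also have
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(\Delta,\Sigma_K-\Xi_K)\,\|\,\mathcal N(0,\Sigma_K)\big)=-\tfrac12\log\det(I-\Sigma_K^{-1}\Xi_K)\le\frac{\mathrm{tr}\,\Xi_K}\sigma.$$
Combine this with (11) and Pinsker's inequality, taking first $K$ and then $n$ large. Under $\widetilde Q$, the law of $(Z,N_{>K})$ is within $\varepsilon/2$ in total variation of $Q^*=\mathcal N(0,\Sigma_K)\otimes R_{>K}$. Under $R$, it is within $o(1)$ of $R^*=\mathcal N(0,I)\otimes R_{>K}$.

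The counts are recovered from $(Z,N_{>K})$ by rounding, so $Q^*(\mathcal D_n)\ge\varepsilon/2$. By data processing and Lemma 2.4,
$$\frac\varepsilon2\log\frac1{R^*(\mathcal D_n)}\le\mathrm{KL}(Q^*\|R^*)+\log2\le C\Phi_m.\qquad\square$$

**Case (b): revealing the parent.**

Here the parent may be supercritical, so we work directly in the finite graph. For $X\ge0$, write $\mathrm{Ent}\,X=\mathbb E[X\log(X/\mathbb EX)]$.

**Lemma 2.7.** *In case (b), the mutual information $I(G_0;[G_1])$ is at most $C$.*

*Proof.* View $G_1$ as a subgraph of $G_0$, and give its edges independent uniform times in $(0,1)$. Reveal each nontrivial component at the first time of one of its edges. Let $W_t$ be the set of vertices not yet revealed, and put $w=|W_t|$.

Given the revealed labeled components, the pairs inside $W_t$ are independent. Each is conditioned not to be an edge of $G_1$ with time below $t$. They therefore follow the original model with parameters
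$$p_t=\frac{p(1-st)}{1-pst},\qquad s_t=\frac{s(1-t)}{1-st}.$$
Use the notation $q,b,\rho,N_x$ for this smaller model, and put $\Lambda_x=\mathbb E[N_x\mid G_0]$. We have $b\le d$, $\rho\le s$ and $b+\rho\le C(1-t)$.

Consider the process of revealed shapes, which determines $[G_1]$. Its natural intensity at shape $x$ is $e(x)\mathbb EN_x/(1-t)$, since the past shapes determine $w$. Given $G_0$ and the labeled past, the intensity is $e(x)\Lambda_x/(1-t)$. Proposition 1.2 and convexity give
$$I(G_0;[G_1])\le\int_0^1\frac{\mathbb EJ(|W_t|,t)}{1-t}\,dt,\qquad J(w,t)=\sum_xe(x)\,\mathrm{Ent}\,\Lambda_x.$$
It suffices to prove $\mathbb EJ\le C\sqrt{1-t}$.

*Exceptional contributions.* For a connected $x$ with $v\le w$ vertices,
$$\mathbb E[N_x(N_x-1)]\le(1-q)^{-v^2}(\mathbb EN_x)^2,\qquad \mathbb EN_x\ge(w/v)^vq^{e(x)}e^{-2v}.$$
By Jensen's inequality,
$$\mathrm{Ent}\,\Lambda_x\le\mathrm{Ent}\,N_x\le\mathbb EN_x\log\frac{\mathbb EN_x^2}{(\mathbb EN_x)^2}\le Cv^2\,\mathbb EN_x\Big(\log\frac2b+\mathbf 1_{e(x)>v}\log w\Big).$$
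Lemma 2.1(1) now shows that $J\le Cn\sqrt b$ always. It also shows that shapes other than small trees contribute at most $C\sqrt b$.

The set $W_t$ contains every isolated vertex of $G_1$. By Chebyshev's inequality, $w<n/4$ has probability $O(1/n)$. It remains to treat small trees when $w\ge n/4$, in which case $\rho/b\le1/(wp_t)\le C$.

*Small trees.* By $\mathrm{Ent}\,X\le\mathrm{Var}X/\mathbb EX$ and (6), their contribution is at most
$$\sum_H\rho^{e(H)}D_H,\qquad D_H=\sum_{x\text{ small}}e(x)\frac{\langle N_x,F_H\rangle^2}{\mathbb EN_x}.$$
Put $L=\log^2w$. We divide the graphs $H$ by their number of edges $h$ and cycle rank $r$.

1. *$h>\log^3w$.* Parseval's identity and (3) give $\sum_HD_H\le CL4^L$. Since $\rho^h\le\rho s^{h-1}$, these graphs contribute $O(\rho)$.

2. *$h\le\log^3w$ and $r>h/\sqrt{\log w}$.* By (5) and Lemma 2.1(1),
$$\rho^hD_H\le b\,(CL^4)^he^{-h\sqrt{\log w}}.$$
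There are at most $(2h)^{2h}$ graphs with $h$ edges, so these contribute $O(b)$.

3. *$h\le\log^3w$ and $r\le h/\sqrt{\log w}$.* Each such graph is a spanning forest plus $r$ edges, and the extra edges can be chosen in at most $(2h)^{2r}=e^{o(h)}$ ways. The generating function $\prod_T(1-z^{e(T)})^{-1}$ of forests converges for $z<\alpha_0$. So for any fixed $z\in(s,\alpha_0)$ there are at most $Cz^{-h}$ such graphs. Apply (4) to the trees with $v(x)\le h^2$, and (5) to the others:
$$\rho^hD_H\le Ch^2\rho^h+b\,C^h\sum_{v>h^2}v^{5h}e^{-cv}\le Ch^2\rho^h+Cb\,e^{-c'h^2}.$$
These graphs contribute $O(\rho+b)$.

This proves the bound on $\mathbb EJ$. □

*Proof of Theorem 1.3.* The upper bound is Lemma 2.2.

In case (b), the layers are independent given $G_0$. Hence
$$\mathrm{KL}(Q\|P)\le m\,I(G_0;[G_1])\le Cm.$$
The Bretagnolle–Huber inequality $\mathrm{err}_n\ge\frac12e^{-\mathrm{KL}(Q\|P)}$ gives the lower bound.

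In case (a), let $\mathcal D$ be the set of forest tuples on which a given test declares $H_1$. If $Q^\circ(\mathcal D)\le1/2$, then its error under $Q$ is at least $c$, by Lemma 2.3. Otherwise the same lemma gives $\widetilde Q(\mathcal D)\ge2\varepsilon$, for some $\varepsilon>0$ independent of $m$.

Under $\widetilde Q$ we have $\mathbb EV_i^2\le\nu[v(\Gamma)^2]\le C$. So for some $B$ independent of $m$, the event $\mathcal D'=\mathcal D\cap\{\sum_iV_i^2\le Bm\}$ satisfies $\widetilde Q(\mathcal D')\ge\varepsilon$. Lemmas 2.3 and 2.6 give
$$P(\mathcal D)\ge e^{-Cm}R(\mathcal D')\ge e^{-C\Phi_m}-o(1).\qquad\square$$

### 2.1 Implications

Theorem 1.3(a) and Lemma 2.2 prove the first part of Corollary 1.4. The second part follows from Theorem 1.3(b) and the next proposition.

**Proposition 2.8.** *If $\lambda s>1$, then strong detection is possible for all sufficiently large $m$.*

*Proof.* There is $\eta>0$ such that, with high probability, the giant component of each layer satisfies $e-v\ge\eta n$ [5]. Declare $H_1$ if there is a graph $F$ on $[n]$ with at most $\lambda n$ edges such that every layer contains a copy of some subgraph of $F$ with $e-v\ge\eta n$. Under $Q$, the choice $F=G_0$ works with high probability.

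There are at most $n^{2\lambda n}$ choices of $F$, each with at most $2^{\lambda n}$ edge subsets. A given subgraph with $e-v\ge\eta n$ appears in a layer with probability at most $n^v(d/n)^e\le d^{\lambda n}n^{-\eta n}$. By independence, the error under $P$ is at most
$$n^{2\lambda n}\big((2d)^{\lambda}n^{-\eta}\big)^{mn}.$$
This tends to zero when $m>2\lambda/\eta$. □

We can now measure the room for improvement in (1). As $\varrho^{-1}(m-1)\sim2m$, optimizing that condition over $m$ requires, for small $s$,
$$\lambda s>\min_{z>0}\frac{2z}{1-(1+z)e^{-z}}+o(1)\approx6.70.$$
For every $s<\alpha_0$, the best possible constant is $1$. The improvement in the required signal $nps^2$ thus stops at $nps^2=s$.

For $\lambda\le10^{-4}$, extra layers do not move the threshold at all, and the efficient two-layer test of [11] attains it for every $m$. They do lower the error. By (2), the decay in $m$ changes from exponential to superexponential as $s$ passes $\alpha_0$.

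We do not settle the region where $\lambda>10^{-4}$, $\lambda s<1$ and $\alpha_0\le s\le\sqrt{\alpha_0}$. The line $\lambda s=1$ with $s^2\le\alpha_0$ also remains open.

## 3 Acknowledgments

The question comes from Section 2.1 of [12]. The signed tree counts in Lemma 2.2, and detection for $s^2>\alpha_0$, are due to [11]. Gaussian limits for related two-sample problems appear in [2, 8]. Sorting signed subgraph counts by density follows [4]. Revealing the parent, or the alignment of the other layers, is a device used in [1, 6].

## A Appendix

*Proof of Lemma 2.1.* (1) Explore the component of a fixed vertex. A union bound over the first edge, followed by domination by a subcritical branching process, shows that it has $v\ge2$ vertices with probability at most $Cb\,e^{-cv}$. Given the exploration tree, at most $v^2$ pairs inside the component remain unexamined. At least $j$ of them are edges with probability at most $(v^2q)^j$. Sum over the starting vertex and decrease $c$.

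(2) Put $v=v(x)$ and $v'=v(y)$. Counting ordered pairs of distinct components gives
$$\mathbb E[N_xN_y]-\mathbf 1_{x=y}\mathbb EN_x=\mathbb EN_x\,\mathbb EN_y\,\frac{(w)_{v+v'}}{(w)_v(w)_{v'}}\,(1-q)^{-vv'},$$
where $(w)_v$ is the falling factorial. Expanding the last two factors proves (3). The Gram matrix of the variables $(N_x-\mathbb EN_x)/\sqrt{\mathbb EN_x}$ therefore has norm at most
$$1+\frac Cw\sum_xv(x)^2\,\mathbb EN_x\le C.$$
This implies (4).

(3) Fix a copy $S$ of $H$, and let $x'$ be a uniform copy of $x$ in $K_w$. By symmetry,
$$\langle N_x,F_H\rangle=\sqrt{M_H}\;\mathbb EN_x\;\mathbb E_{x'}\mathbb E[\phi_S\mid x'\text{ is a component}].$$
The inner mean vanishes unless $A=V(S)\cap V(x')$ meets every edge of $S$. In that case its absolute value is $(q/(1-q))^{h/2-j}$, where $j$ is the number of common edges.

The common edges form a forest on $A$ with at least $\kappa$ components, so $j\le|A|-\kappa$. Since $q\le1/2$, the inner mean is at most $2^hb^{-h/2}w^{|A|-\kappa-h/2}$ in absolute value. A given set $A$ lies in $V(x')$ with probability at most $(v/w)^{|A|}$. Finally, use
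$$\sum_{A\subseteq V(S)}v^{|A|}\le(2v)^{2h},\qquad M_H\le w^{v(H)},\qquad v(H)-h=\kappa-r.\qquad\square$$

*Proof of Lemma 2.3.* Consider forests on $n$ vertices with $n_\Gamma$ components of each shape $\Gamma$. Their probabilities under $\mathcal G(n,p)$ are proportional to
$$\prod_\Gamma\frac1{n_\Gamma!}\Big(\frac{1-p}{p\,\mathrm{aut}(\Gamma)}\Big)^{n_\Gamma}.$$
Multiplying by the constant $(\lambda e^{-\lambda})^n$ turns this into $\prod_\Gamma(n'\nu(\Gamma))^{n_\Gamma}/n_\Gamma!$. So, given that it is a forest, the parent is a Poisson process of intensity $n'\nu$ conditioned to have $n$ vertices.

In the unconditioned process, the number of isolated vertices is Poisson with mean of order $n$, and its point masses are at most $C/\sqrt n$. The number of other vertices is independent of it and has variance $O(n)$. The total has mean $n'$. Chebyshev's inequality and Stirling's formula show that the total equals $n$ with probability $\Theta(n^{-1/2})$.

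The nontrivial components therefore have bounded density with respect to the unconditioned process. Subsampling gives $Q^\circ\le C\widetilde Q$. Since $\lambda<1$, the parent is a forest with probability bounded below [5], which gives $Q^\circ\le CQ$.

Apply the same representation to one layer under $P$, with intensity $(n-d)\mu$. This Poisson law is at least $e^{-1}$ times the one with intensity $n'\mu$. Given the counts $(N_{i,x})_x$, the layer needs $ne^{-d}-\sqrt n\,V_i+O(1)$ isolated vertices. By Stirling's formula, this number has probability at least $c\,n^{-1/2}e^{-CV_i^2}$, uniformly over $V_i^2\le Bm$ once $n$ is large.

Divide by the probability $\Theta(n^{-1/2})$ of the conditioning event, and multiply by the probability that the layer is a forest. The layer's law is then at least $c\,e^{-CV_i^2}$ times its law under $R$. Taking the product over the $m$ layers completes the proof. □
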